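\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hs}{\widehat{s}_n}

\title{An elementary proof of the limit null distribution\\ of a goodness-of-fit test for the Zeta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ebner and Hlubinka on the limit null distribution of their Stein-type test for the Zeta family. The proof works with the power series coefficients of the empirical Stein process. Cauchy's mean value theorem expresses the effect of estimation on each coefficient exactly as a multiple of the score, and the Cauchy--Schwarz inequality reduces the problem to a finite-dimensional central limit theorem. The argument covers every integrable weight and every triangular array whose parameters converge to some $s_0>1$, at any rate. It also yields convergence of the process in the supremum norm.
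\end{abstract}

\noindent{\small\emph{MSC 2010 subject classifications.} Primary 62G10; Secondary 60F05.\\
\emph{Key words and phrases.} Goodness-of-fit; Zeta distribution; power series; triangular arrays; estimated parameter.}

\section{Introduction}\label{sec:Intro}

This paper concerns the large-sample theory of a test of fit to the Zeta laws, the discrete power laws given by
\[
p_s(k)=\frac{k^{-s}}{\zeta(s)},\qquad k\in\N=\{1,2,\ldots\},\quad s>1.
\]
Given independent and identically distributed (iid.) observations $X_1,\ldots,X_n$ in $\N$, the hypothesis $H_0$ states that their law is $\mathrm{Zeta}(s)$ for some unknown $s$. \citet{EH:2025} apply the generator of a birth--death process with stationary law $\mathrm{Zeta}(s)$ to the functions $x\mapsto t^x$, $t\in[0,1]$, and obtain
\begin{equation}\label{eq:h}
h_s(x,t)=-t(1-t)\mathbf 1\{x=1\}+(1-t)t^{x-1}\left[\left(\frac{x}{x-1}\right)^s-t\right]\mathbf 1\{x\ge2\}.
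\end{equation}
Their empirical Stein process and test statistic are
\[
Z_n(t;s)=\frac1{\sqrt n}\sum_{j=1}^n h_s(X_j,t),\qquad T_n=\int_0^1 Z_n(t;\hs)^2\,w(t)\,{\rm d}t,
\]
where $\hs$ is the maximum likelihood estimator (MLE) and $w$ is positive and integrable. Their main result, Theorem 2.2, identifies the limit law of $T_n$ when the $n$th sample is drawn from $\mathrm{Zeta}(s_n)$ and $s_n\to s_0>1$. The moving parameter is needed to justify the parametric bootstrap.

The only proof of this theorem known to us is the original one. It starts from a Bahadur representation of the MLE and passes through two auxiliary processes by a second-order Taylor expansion and a Hilbert space law of large numbers. It then verifies the conditions of a central limit theorem for Hilbert-space-valued arrays, and finds the covariance by differentiating the Stein identity. \citet{BEK:2026} treat a related statistic for the Zeta family, at a fixed parameter, by the limit theory of degenerate $V$-statistics. \citet{HN:2025} study kernel Stein discrepancies with estimated parameters for models with Lebesgue densities. Both papers also start from a linear representation of the estimator.

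We use none of these tools. Instead we write $Z_n(t;s)$ as $1-t$ times a power series in $t$ and make three observations.
\begin{enumerate}
\item The $k$th coefficient depends on $s$ only through the number $(1+1/k)^s$. One application of Cauchy's mean value theorem therefore accounts for the MLE, and only its consistency is needed.
\item Since $(1-t)t^k\le1/k$, it suffices to handle finitely many coefficients at a time and to bound the sum of all their squares.
\item The means of the coefficients, their variances and their covariances with the score all follow from one two-term identity.
\end{enumerate}

Several ingredients have precedents. \citet{EH:2025} compare power series coefficients to prove their characterization (Corollary 1.2), though not in their asymptotic theory. Tests built on the coefficients of an expression in the empirical generating function appear in \citet{NP:1993} and in \citet{BMJ:2024}; the latter paper applies the Hilbert space central limit theorem to the coefficient sequence. \citet{H:1996} studies estimated discrete empirical processes as random sequences. The truncation in Lemma \ref{lem:series} is the classical argument of \citet[Theorem 3.2]{B:1999}, and the rank-one correction of the covariance caused by efficient estimation is familiar from \citet{D:1973}. The contribution here is the short route to the theorem.

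Section \ref{subsec:null} contains the complete proof. Sections \ref{subsec:cons} and \ref{subsec:boot} briefly recover consistency and bootstrap validity, and Section \ref{sec:out} closes with some comments.

\section{Asymptotics}\label{sec:Asy}

We write $\|\cdot\|_\infty$ for the supremum norm on $C[0,1]$, $\|\cdot\|_2$ for the norm of the sequence space $\ell^2$, and $\|g\|_{L^2_w}^2=\int_0^1g(t)^2w(t)\,{\rm d}t$. Apart from the basic rules of weak convergence (portmanteau, Slutsky, continuous mapping), the main proof quotes only Lyapunov's theorem, a special case of \citet[Proposition 2.27]{V:1998}:
\begin{quote}
For each $n$, let $V_{n,1},\ldots,V_{n,n}$ be iid.\ centered random vectors in $\R^d$. If $\sup_n\E|V_{n,1}|^3<\infty$ and $\operatorname{Cov}(V_{n,1})\to\Sigma$, then $n^{-1/2}\sum_{j=1}^nV_{n,j}\xrightarrow{d}{\rm N}(0,\Sigma)$.
\end{quote}

\subsection{Limit null distribution}\label{subsec:null}

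Let $s_n>1$ with $s_n\to s_0>1$, and compute all statistics from iid.\ variables $X_{n,1},\ldots,X_{n,n}$ with law $\mathrm{Zeta}(s_n)$. Under $\E_s$, the variable $X$ has law $\mathrm{Zeta}(s)$. Put
\[
m(s)=\E_s\log X=-\frac{\zeta'(s)}{\zeta(s)},\qquad u(x;s)=m(s)-\log x,\qquad
I(s)=\E_su(X;s)^2=\frac{\zeta''(s)}{\zeta(s)}-m(s)^2 .
\]
Thus $u$ is the score, and the Fisher information $I=-m'$ is continuous and positive. The MLE is the unique root of
\begin{equation}\label{eq:MLE}
m(\hs)=\frac1n\sum_{j=1}^n\log X_{n,j}.
\end{equation}
If there is no root, as happens when all observations equal $1$, we set $\hs=2$; this choice plays no role.

Let $r_k=1+1/k$, $e_k(t)=(1-t)t^k$ and
\[
\psi_k(x;s)=r_k^s\,\mathbf 1\{x=k+1\}-\mathbf 1\{x=k\},\qquad k\in\N.
\]
Then \eqref{eq:h} reads $h_s(x,t)=\sum_{k\ge1}\psi_k(x;s)e_k(t)$. With the relative frequencies $\rho_n(k)=n^{-1}\sum_{j}\mathbf 1\{X_{n,j}=k\}$, this gives
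\begin{equation}\label{eq:coef}
Z_n(\cdot;s)=\sum_{k\ge1}\xi_{n,k}(s)e_k,\qquad
\xi_{n,k}(s)=\frac1{\sqrt n}\sum_{j=1}^n\psi_k(X_{n,j};s)=\sqrt n\,\bigl(r_k^s\rho_n(k+1)-\rho_n(k)\bigr).
\end{equation}
We write $\xi_n(s)=(\xi_{n,k}(s))_{k\ge1}$. Since $r_k^sp_s(k+1)=p_s(k)$, every $f:\N\to\R$ satisfies
\[
\E_s[\psi_k(X;s)f(X)]=p_s(k)\bigl(f(k+1)-f(k)\bigr).
\]
The choices $f=1$, $f=\psi_k$ and $f=u$ yield, with the arguments $(X;s)$ suppressed,
\begin{equation}\label{eq:mom}
\E_s\psi_k=0,\qquad \E_s\psi_k^2=(r_k^s+1)p_s(k)\le(2^s+1)p_s(k),\qquad \E_s[\psi_ku]=-p_s(k)\log r_k .
\end{equation}

For $y\in\ell^2$, put $Ay=\sum_{k\ge1}y_ke_k$ and $A_Ky=\sum_{k\le K}y_ke_k$. We have $0\le ke_k(t)\le(1-t)\sum_{j=0}^{k-1}t^j\le1$. By the Cauchy--Schwarz inequality, the series $Ay$ therefore converges in $C[0,1]$, and
\begin{equation}\label{eq:tail}
\|Ay-A_Ky\|_\infty\le\sum_{k>K}\frac{|y_k|}{k}\le\frac{\|y\|_2}{\sqrt K}.
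\end{equation}

\begin{lemma}\label{lem:series}
Let $Y^{(n)}$ and $Y$ be random sequences in $\ell^2$. Suppose that $\|Y^{(n)}\|_2=O_\PP(1)$ and that $(Y^{(n)}_k)_{k\le K}\xrightarrow{d}(Y_k)_{k\le K}$ for every $K$. Then $AY^{(n)}\xrightarrow{d}AY$ in $C[0,1]$.
\end{lemma}

\begin{proof}
Let $F:C[0,1]\to[0,1]$ be $1$-Lipschitz. For fixed $K$ we have $\E F(A_KY^{(n)})\to\E F(A_KY)$. By \eqref{eq:tail}, for every $M>0$,
\[
\bigl|\E F(AY^{(n)})-\E F(A_KY^{(n)})\bigr|\le M/\sqrt K+\PP\bigl(\|Y^{(n)}\|_2>M\bigr),
\]
and the same holds for $Y$. Letting $n$, then $K$, then $M$ tend to infinity gives $\E F(AY^{(n)})\to\E F(AY)$. The claim follows from the portmanteau theorem.
\end{proof}

To state the theorem, let
\[
b_k=p_{s_0}(k)\log r_k,\qquad a(t)=\sum_{k\ge1}b_ke_k(t)=\frac{1-t}{\zeta(s_0)}\sum_{k\ge2}t^{k-1}(k-1)^{-s_0}\log\frac{k}{k-1}.
\]
This is the function $a$ of \citet{EH:2025}, and the assertion on $T_n$ below is their Theorem 2.2.

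\begin{theorem}\label{thm:main}
For every sequence $s_n\to s_0>1$ as above,
\[
Z_n(\cdot;\hs)\xrightarrow{d}Z\quad\text{in }C[0,1]\qquad\text{and}\qquad T_n\xrightarrow{d}\|Z\|_{L^2_w}^2,
\]
where $Z$ is a centered Gaussian process whose covariance at $t,v\in[0,1]$ is
\[
C(t,v)=\frac{(1-t)(1-v)}{\zeta(s_0)}\Bigl[tv+\sum_{k\ge2}k^{-s_0}(tv)^{k-1}\bigl(r_{k-1}^{s_0}-t\bigr)\bigl(r_{k-1}^{s_0}-v\bigr)\Bigr]-\frac{a(t)a(v)}{I(s_0)}.
\]
\end{theorem}

\begin{proof}
Fix a compact interval $J\subset(1,\infty)$ whose interior contains $s_0$ and all $s_n$, and put $U_n=n^{-1/2}\sum_{j}u(X_{n,j};s_n)$.

\medskip\noindent\emph{Step 1: the coefficients at the true parameter.}
Let $(G_0,G_1,G_2,\ldots)$ be a centered Gaussian sequence with the same covariances as $(u,\psi_1,\psi_2,\ldots)(X;s_0)$ under $\mathrm{Zeta}(s_0)$. Fix $K$. The vector $(u,\psi_1,\ldots,\psi_K)(x;s)$ is centered under $\mathrm{Zeta}(s)$, and both it and $p_s(x)$ are continuous in $s$. Uniformly in $s\in J$, its length is at most a constant times $1+\log x$, while $p_s(x)\le x^{-\min J}$. Since $\sum_x(1+\log x)^3x^{-\min J}<\infty$, its third absolute moment is bounded on $J$, and its covariance matrix is continuous on $J$ by dominated convergence. Lyapunov's theorem gives
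\begin{equation}\label{eq:clt}
\bigl(U_n,\xi_{n,1}(s_n),\ldots,\xi_{n,K}(s_n)\bigr)\xrightarrow{d}(G_0,G_1,\ldots,G_K).
\end{equation}

\medskip\noindent\emph{Step 2: the coefficients at the MLE.}
The right-hand side of \eqref{eq:MLE} equals $m(s_n)-U_n/\sqrt n$, which tends to $m(s_0)$ in probability by \eqref{eq:clt}. As $m$ is continuous and strictly decreasing, \eqref{eq:MLE} has a root in $J$ with probability tending to one, and $\hs\xrightarrow{\PP}s_0$. We may argue on this event, where $U_n=\sqrt n\,(m(s_n)-m(\hs))$.

Cauchy's mean value theorem for the functions $s\mapsto r_k^s$ and $-m$ provides $\sigma_{n,k}$ between $s_n$ and $\hs$ such that
\[
\sqrt n\,\bigl(r_k^{\hs}-r_k^{s_n}\bigr)=Q_{n,k}U_n,\qquad Q_{n,k}=\frac{r_k^{\sigma_{n,k}}\log r_k}{I(\sigma_{n,k})}.
\]
(If $\hs=s_n$, take $\sigma_{n,k}=s_n$. Measurability is automatic, since the sample takes only countably many values.) By \eqref{eq:coef} we obtain the exact identity
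\begin{equation}\label{eq:key}
\xi_{n,k}(\hs)=\xi_{n,k}(s_n)+\rho_n(k+1)\,Q_{n,k}\,U_n,\qquad k\in\N.
\end{equation}

This identity supplies both conditions of Lemma \ref{lem:series}. First, for fixed $k$ we have $\sigma_{n,k}\xrightarrow{\PP}s_0$ and, by Chebyshev's inequality, $\rho_n(k+1)\xrightarrow{\PP}p_{s_0}(k+1)$. Hence $\rho_n(k+1)Q_{n,k}\xrightarrow{\PP}b_k/I(s_0)$, and \eqref{eq:clt} and Slutsky's lemma give
\[
\bigl(\xi_{n,k}(\hs)\bigr)_{k\le K}\xrightarrow{d}(Y_k)_{k\le K},\qquad Y_k=G_k+\frac{b_k}{I(s_0)}G_0 .
\]
Second, $0\le Q_{n,k}\le c:=\max_{s\in J}2^s/I(s)$ and $\|\rho_n\|_2\le1$, while $\E\|\xi_n(s_n)\|_2^2\le2^{s_n}+1$ by \eqref{eq:mom}. Hence
\[
\|\xi_n(\hs)\|_2\le\|\xi_n(s_n)\|_2+c\,|U_n|=O_\PP(1).
\]

\medskip\noindent\emph{Step 3: the limit.}
We have $\E G_0^2=I(s_0)$, and $\E[G_kG_0]=-b_k$ for $k\ge1$ by \eqref{eq:mom}. Therefore
\begin{equation}\label{eq:cov}
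\E[Y_kY_l]=\E_{s_0}[\psi_k\psi_l]-\frac{b_kb_l}{I(s_0)}.
\end{equation}
In particular $\E\|Y\|_2^2\le2^{s_0}+1$, so $Y\in\ell^2$ almost surely. Lemma \ref{lem:series} now yields
\[
Z_n(\cdot;\hs)=A\xi_n(\hs)\xrightarrow{d}Z:=AY\quad\text{in }C[0,1].
\]
Since $w$ is integrable, $\|\cdot\|_{L^2_w}^2$ is continuous on $C[0,1]$, and the convergence of $T_n$ follows.

By \eqref{eq:tail}, $\E\|Z-A_KY\|_\infty^2\to0$. So $Z$ is centered Gaussian, and its covariance is the limit of that of $A_KY$. Multiply \eqref{eq:cov} by $e_k(t)e_l(v)$, sum over $k,l\le K$, and let $K\to\infty$. The sums $\sum_{k\le K}\psi_k(x;s_0)e_k(t)$ are bounded in absolute value by $2^{s_0}+1$ and converge to $h_{s_0}(x,t)$, so
\[
\E[Z(t)Z(v)]=\sum_{x\ge1}p_{s_0}(x)h_{s_0}(x,t)h_{s_0}(x,v)-\frac{a(t)a(v)}{I(s_0)}.
\]
By \eqref{eq:h}, this is $C(t,v)$ term by term.
\end{proof}

\begin{remark}\label{rem:centre}
It matters that \eqref{eq:key} compares $\hs$ with $s_n$. Lemma 2.1 of \citet{EH:2025} expands around $s_0$ and asserts that
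\[
R_n=Z_n(\cdot;\hs)-Z_n(\cdot;s_0)-(\hs-s_0)\,\partial_sZ_n(\cdot;s_0)
\]
tends to zero in $L^2_w$ in probability. This fails for $s_n=s_0+n^{-1/4}$. Indeed, on the event of Step 2 we have $\sqrt n\,|\hs-s_n|\le|U_n|/\min_JI$, so $\sqrt n\,(\hs-s_0)^2\xrightarrow{\PP}1$. By \eqref{eq:coef} and the convexity of $s\mapsto r_k^s$, every $e_k$ has a nonnegative coefficient in $R_n$, and that of $e_1$ tends in probability to $(\log2)^2/(2\zeta(s_0))>0$. The slip concerns only the centering in that lemma: as shown above, their theorem holds as stated.
\end{remark}

\subsection{Consistency of the testing procedure}\label{subsec:cons}

Now let $X_1,X_2,\ldots$ be iid.\ with an arbitrary probability mass function $q$ on $\N$, and assume that $\hs$ converges almost surely to a finite constant $s_0$. Under $H_0$ this holds with the true parameter as $s_0$, by \eqref{eq:MLE} and the strong law of large numbers. The coefficients give Theorem 2.3 of \citet{EH:2025} with a limit in place of a lower bound, and without their assumption of a finite second moment.

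\begin{theorem}\label{thm:cons}
Almost surely, $T_n/n\to\Lambda=\int_0^1\bigl(\E h_{s_0}(X_1,t)\bigr)^2w(t)\,{\rm d}t$. If $q$ is not a Zeta law, then $\Lambda>0$.
\end{theorem}

\begin{proof}
Almost surely, $n^{-1/2}\xi_{n,k}(\hs)\to d_k:=r_k^{s_0}q(k+1)-q(k)$ for all $k$, and $\|n^{-1/2}\xi_n(\hs)\|_2\le2^{\hs}+1$ stays bounded. By \eqref{eq:tail}, $n^{-1/2}Z_n(\cdot;\hs)$ converges uniformly to $Ad=\E h_{s_0}(X_1,\cdot)$. If $\Lambda=0$, the power series $\sum_kd_kt^k$ vanishes on $(0,1)$. Then $d=0$, which means $q(k)=q(1)k^{-s_0}$ for all $k$.
\end{proof}

\subsection{Parametric bootstrap procedure}\label{subsec:boot}

Let $H_{n,s}$ be the distribution function of $T_n$ under $\mathrm{Zeta}(s)$, so that $H_{n,\hs}$ is the exact bootstrap distribution function. Let $H$ be the distribution function of $\|Z\|^2_{L^2_w}$.

\begin{corollary}
In the setting of Section \ref{subsec:cons}, let $s_0>1$ and $\alpha\in(0,1)$. Then $H_{n,\hs}\to H$ uniformly, almost surely. The rejection probability $\PP\bigl(H_{n,\hs}(T_n)>1-\alpha\bigr)$ tends to $\alpha$ under $H_0$ and to $1$ otherwise.
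\end{corollary}

\begin{proof}
The variable $Y_1$ has the same variance as $\psi_1(X;s_0)+b_1u(X;s_0)/I(s_0)$ under $\mathrm{Zeta}(s_0)$, and the latter is unbounded, hence not constant. So $Y_1\ne0$, and thus $Z\ne0$ in $L^2_w$, almost surely. By the Karhunen--Lo\`eve expansion, $\|Z\|^2_{L^2_w}$ is a sum of independent $\chi^2_1$ variables with nonnegative weights. These weights are not all zero, so $H$ is continuous.

Theorem \ref{thm:main}, applied to each realization of $(\hs)$ that converges to $s_0$, gives $H_{n,\hs}\to H$ pointwise. The convergence is uniform because $H$ is continuous. Hence $H_{n,\hs}(T_n)-H(T_n)\to0$ almost surely. Under $H_0$, $H(T_n)$ is asymptotically uniform on $[0,1]$ by Theorem \ref{thm:main}. Otherwise $H(T_n)\to1$ almost surely by Theorem \ref{thm:cons}.
\end{proof}

\section{Comments and Outlook}\label{sec:out}

The proof of Theorem \ref{thm:main} rests on the moment formulas \eqref{eq:mom}, the tail bound \eqref{eq:tail} and the identity \eqref{eq:key}. Since it gives convergence in $C[0,1]$, it also shows that the Kolmogorov--Smirnov-type statistic $\|Z_n(\cdot;\hs)\|_\infty$ converges in distribution to $\|Z\|_\infty$.

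Integrability of $w$ is more than the argument needs. The Cauchy--Schwarz inequality also gives $\|Ay-A_Ky\|_{L^2_w}^2\le\|y\|_2^2\sum_{k>K}\|e_k\|^2_{L^2_w}$. With this bound in place of \eqref{eq:tail}, Lemma \ref{lem:series} holds in $L^2_w$, and the limit law of $T_n$ remains valid, whenever
\[
\sum_{k\ge1}\|e_k\|_{L^2_w}^2=\int_0^1\frac{t^2(1-t)}{1+t}\,w(t)\,{\rm d}t<\infty .
\]
This covers $w(t)=(1-t)^\beta$ for all $\beta>-2$. The simulations of \citet{EH:2025}, which use $\beta\ge0$, show low power against departures in the right tail. Negative values of $\beta$ give more weight to large $k$, and it would be of interest to see whether they improve the power against such alternatives.

\end{document}
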